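# ON DIMENSION-FREE BOUNDS FOR NEWTON'S METHOD FOR ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Laub [*SIAM J. Matrix Anal. Appl.*, 21 (2000), pp. 694–698] showed that stabilizing matrices with bounded Riccati residuals form a bounded set. We find the quantitative form of this result and use it to study Newton's method. For every solvable continuous algebraic Riccati equation with a positive semidefinite quadratic coefficient, Newton's method is shown to converge at least linearly from any stabilizing initial guess. The bound is determined by the residual, the closed-loop decay constants, and the trace of the closed-loop Gramian of that guess. It does not involve the dimension, the stability margin of the solution, or the Jordan structure on the imaginary axis. The same data give a global Hölder bound for the error of a stabilizing approximation in terms of its residual. Both bounds are governed by a number of size $e^{(\pi^2/2+o(1))\beta}$, where $\beta$ is the scaled residual, and the constant $\pi^2/2$ cannot be lowered. When the constant term is positive semidefinite, the bound on the number of Newton steps is polynomial in the initial data, with no detectability hypothesis. The results also hold in Hilbert space if the control operator and the constant term are bounded and the Gramian has finite trace.

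**Key words.** algebraic Riccati equations, Newton's method, stabilizability, residual bounds, mesh independence, critical case

**AMS subject classifications.** 15A24, 47A62, 65F45, 93B40

## 1. Introduction

This paper concerns the continuous algebraic Riccati equation (CARE)

$$\mathcal R(X)=XDX-XA-A^*X-C=0,\tag{1.1}$$

in which $D=BB^*\ne0$ and $C=C^*$. For the moment the coefficients are matrices and $X$ is Hermitian. We call $X$ *stabilizing* if $A-DX$ is stable. A solution $X_+$ is *maximal* if $X_+-X$ is positive semidefinite for every solution $X$. The operator, Frobenius, and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$.

ALGORITHM 1.1. Newton iteration with step sizes $t_k$

1. *Start from a stabilizing $X_0$.*
2. *Given $X_k$, obtain $N_k$ from $(A-DX_k)^*N_k+N_k(A-DX_k)=\mathcal R(X_k)$, and set $X_{k+1}=X_k+t_kN_k$.*

The choice $t_k=1$ is Newton's method. If (1.1) is solvable, the iterates $X_1,X_2,\dots$ then decrease to the maximal solution, and they do so quadratically if that solution is stabilizing (see [12], [13]). In the exact line search method of Benner and Byers [3], $t_k$ minimizes $\|\mathcal R(X_k+tN_k)\|_F$ over $[0,2]$. Guo and Laub [10] replaced controllability by stabilizability in the convergence theory of that method. Their tool was the following result, conjectured in [2].

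LEMMA 1.2 (see [10]). *A set of stabilizing matrices on which $\mathcal R$ is bounded is itself bounded.*

These results say that a stabilizing initial guess is enough for convergence. They do not say what such a guess guarantees quantitatively. Lemma 1.2 is proved by a Kalman decomposition and compactness, and the proof gives no bound that is uniform over, say, the discretizations of a partial differential equation.

The available quantitative results need a stability margin at or near the unknown solution. This is true of the local residual bounds in [11] and [21], and of the mesh independence theory in [5]. It is also true of the global rates for the discrete-time problem in [7] and [4]. When $A-DX_+$ has eigenvalues on the imaginary axis, Guo and Lancaster [9] analyzed Newton's method under the hypothesis that these eigenvalues are semisimple. The remaining case is listed as open in [10, Remark 1.1]. For Newton's method in Hilbert space, see also [6] and [19].

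We use instead the stability margin of the initial guess. Put $A_0=A-DX_0$, and let

$$\|e^{tA_0}\|\le Me^{-\alpha t}\quad(t\ge0),\qquad P=\int_0^\infty e^{tA_0}De^{tA_0^*}\,dt,\tag{1.2}$$

where $\alpha>0$. Note that $\operatorname{tr}P\le M^2\operatorname{tr}D/(2\alpha)$. For $r>0$, let $\mathcal X_r$ be the set of stabilizing $X$ with $\|\mathcal R(X)-\mathcal R(X_0)\|\le r$, and put

$$\beta=\frac{r\operatorname{tr}P}{\alpha},\qquad L=c_0M^2(1+\beta)^3e^{\pi^2\beta/2}.\tag{1.3}$$

Here $c_0$ is a sufficiently large absolute constant. We prove in Theorem 4.2 that

$$\|X-Y\|\le\frac r\alpha\,e^{L}\left(\frac{\|\mathcal R(X)-\mathcal R(Y)\|}{2r}\right)^{1/L}\qquad(X,Y\in\mathcal X_r).\tag{1.4}$$

If (1.1) is solvable and $r\ge\|\mathcal R(X_0)\|$, we prove in Theorem 5.4 that Newton's method satisfies

$$\|X_k-X_+\|\le K\,\frac r\alpha\left(1-\frac1L\right)^k\qquad(k\ge0),\tag{1.5}$$

where $K$ depends only on $M$ and $\beta$. Neither bound involves the dimension or $\|A\|$, and $A-DX_+$ may have any Jordan structure on the imaginary axis.

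Theorem 6.2 shows that $\pi^2/2$ cannot be lowered in any of the three places where $L$ occurs, even for real equations with one input. In particular, the dimension-free bound in Lemma 1.2 is doubly exponential in the residual in the worst case. For $C\ge0$ the situation is much better: Theorem 5.3 gives a number of Newton steps that is polynomial in the initial data, without detectability. We do not determine the exact asymptotic error ratio of an individual equation.

## 2. Passing to the frequency domain

From now on $A$ generates a strongly continuous semigroup on a separable complex Hilbert space. The operator $B$ is bounded from another such space into it, and $C=C^*$ is bounded. Let $\mathcal S$ be the space of bounded self-adjoint $X$ for which the form $\langle Ax,Xy\rangle+\langle Xx,Ay\rangle$ on the domain of $A$ is bounded. Then $\mathcal R(X)$ is a bounded operator for $X\in\mathcal S$. Solutions and stabilizing operators are taken from $\mathcal S$, and stable means exponentially stable.

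*Throughout, we assume that a stabilizing $X_0$ is given and that $\operatorname{tr}P<\infty$.* The second condition is automatic if $D$ has finite rank. The letter $c$ denotes positive absolute constants, which may change from one occurrence to the next. For the facts we use about Fredholm determinants and Hardy spaces, see [20] and [8].

Put $\mathcal Q(X)=C+\mathcal R(X)$. If $X\in\mathcal S$, $\omega$ is real, and $i\omega x=Ax+Bu$, then

$$\langle\mathcal Q(X)x,x\rangle+\|u\|^2=\|u+B^*Xx\|^2.\tag{2.1}$$

A necessary condition for the solvability of (1.1) is therefore

$$\langle Cx,x\rangle+\|u\|^2\ge0\quad\text{whenever } \omega\in\mathbb R \text{ and } i\omega x=Ax+Bu.\tag{2.2}$$

The substitution $X=X_0+(r/\alpha)\tilde X$ turns $\mathcal R(X)/r$ into the Riccati function with coefficients $A_0/\alpha$, $rD/\alpha^2$, and $-\mathcal R(X_0)/r$. It commutes with Algorithm 1.1, and it preserves (2.2) by (2.1). *In all lemmas and proofs we therefore assume that*

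$$X_0=0,\qquad\alpha=r=1,\qquad\|e^{tA}\|\le Me^{-t},\qquad\operatorname{tr}P=\beta.$$

Theorems are stated in the original variables.

For bounded $Q=Q^*$ and $X\in\mathcal S$, define

$$G(s)=(sI-A)^{-1}B,\qquad\Phi_Q(s)=I+G(-\bar s)^*QG(s),\qquad W_X(s)=I+B^*XG(s).$$

When no argument is shown, these functions are evaluated at $s=i\omega$, and inequalities between them hold for all real $\omega$. Thus (2.2) says that $\Phi_C\ge0$, and (2.1) says that

$$\Phi_{\mathcal Q(X)}=W_X^*W_X.\tag{2.3}$$

Plancherel's theorem and the expansion $G(s)=\sum_{j\ge0}e^{-sj}e^{jA}\int_0^1e^{-st}e^{tA}B\,dt$ give

$$\int\|G\|_F^2\,d\omega=2\pi\beta,\qquad\|G(s)\|_F\le\frac{6M\sqrt\beta}{1-a}\quad(\operatorname{Re}s\ge-a,\ 0\le a<1).\tag{2.4}$$

An operator $X\in\mathcal S$ is stabilizing if and only if $W_X(s)^{-1}$ exists and is uniformly bounded for $\operatorname{Re}s\ge0$. Indeed, by the Gearhart–Prüss theorem [18], a generator is stable exactly when its resolvent is uniformly bounded there, and

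$$W_X^{-1}=I-B^*X(sI-A+DX)^{-1}B,\qquad(sI-A+DX)^{-1}=(I-GW_X^{-1}B^*X)(sI-A)^{-1}.$$

In particular, $(sI-A+DX)^{-1}B=G(s)W_X(s)^{-1}$. We need the strict form of the frequency theorem.

LEMMA 2.1 (see [14], [15]). *There is a stabilizing $X$ with $\mathcal Q(X)=Q$ if and only if $\Phi_Q\ge\epsilon I$ for some $\epsilon>0$.*

Let $\|\cdot\|_2$ denote the $L^2$ norm. For a control $u\in L^2(0,\infty)$, let $y$ be the mild solution of $\dot y=Ay+Bu$, $y(0)=x$, and put

$$J_Q(x,u)=\int_0^\infty\big(\langle Qy,y\rangle+\|u\|^2\big)\,dt,\qquad v_Q(x)=\inf_uJ_Q(x,u).$$

Completion of the square, first for classical solutions and then by density, gives

$$J_{\mathcal Q(X)}(x,u)=\langle Xx,x\rangle+\|u+B^*Xy\|_2^2\qquad(X\in\mathcal S).\tag{2.5}$$

Consequently

$$\langle Xx,x\rangle\le v_Q(x)\quad\text{if }\mathcal Q(X)\le Q.\tag{2.6}$$

Equality holds if $X$ is stabilizing and $\mathcal Q(X)=Q$, and the minimizer is then $u=-B^*Xy$.

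The second formula of the next lemma is a version of the familiar entropy integral (cf. [16]).

LEMMA 2.2. *Let $\Phi_Q\ge0$, $S\ge0$, and $Q+S=\mathcal Q(X)$ with $X$ stabilizing. For $0<\tau\le1$, let $y_\tau$ be the optimal trajectory from $x$ for the weight $Q+\tau S$. Then*

$$\langle Xx,x\rangle-v_Q(x)=\int_0^1\|S^{1/2}y_\tau\|_2^2\,d\tau.\tag{2.7}$$

*If $v_Q$ is the quadratic form of a bounded operator $Z$, then*

$$\operatorname{tr}B^*(X-Z)B=\frac1{2\pi}\int\log\frac{\det\Phi_{Q+S}}{\det\Phi_Q}\,d\omega.\tag{2.8}$$

*Proof.* Since $\Phi_{Q+\tau S}\ge\tau\Phi_{Q+S}$, the trajectories exist by Lemma 2.1. The function $\tau\mapsto v_{Q+\tau S}(x)$ is an infimum of nondecreasing affine functions. It is therefore concave, and it tends to $v_Q(x)$ as $\tau\downarrow0$. The integrand in (2.7) is the slope of a supporting line at $\tau$. This proves (2.7).

For any stabilizing $Y$, Plancherel's theorem and (2.3) give

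$$\int_0^\infty\|S^{1/2}e^{t(A-DY)}B\|_F^2\,dt=\frac1{2\pi}\int\operatorname{tr}\big(\Phi_{\mathcal Q(Y)}^{-1}G^*SG\big)\,d\omega.\tag{2.9}$$

If $\mathcal Q(Y)=Q+\tau S$, the last integrand is $\partial_\tau\log\det\Phi_{Q+\tau S}$. Now sum (2.7) over $x=Bu_j$, where $\{u_j\}$ is an orthonormal basis, and apply Tonelli's theorem. □

## 3. Estimating the determinant

The function $\det\Phi_Q$ may vanish on the imaginary axis. However, it is analytic in a strip, and this limits how small it can be.

We write $f\in\mathcal F(\Lambda)$ if there are $a\in[\frac12,1]$, $m\ge1$, and $d\ge0$ with $me^{\pi d/(2a)}\le\Lambda$ such that:

- $f$ is analytic and $|f|\le e^m$ in the strip $|\operatorname{Re}s|<a$;
- every point of the imaginary axis is within distance $d$ of a point of that axis at which $|f|\ge e^{-m}$.

LEMMA 3.1. *Let $f\in\mathcal F(\Lambda)$, and let $\Delta$ be a real interval of length one. Then*

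$$\int_\Delta\exp\frac{\big|\log|f(i\omega)|\big|}{c\Lambda}\,d\omega\le c.\tag{3.1}$$

*For every subinterval $\Delta'\subset\Delta$ there is a real number $\lambda$ such that*

$$\int_{\Delta'}\big|\log|f(i\omega)|-\lambda\big|\,d\omega\le c\Lambda|\Delta'|.\tag{3.2}$$

*Proof.* After a translation, $|f(0)|\ge e^{-m}$ and the midpoint of $\Delta$ is within $d$ of $0$. The map $z=\tan(\pi s/(4a))$ takes the strip onto the unit disk. For $s=i\omega$ with $\omega\in\Delta$,

$$\frac{1+|z|}{1-|z|}=e^{\pi|\omega|/(2a)}\le\frac{5\Lambda}m.$$

Factor $e^{-m}f$, as a function of $z$, into a Blaschke product with zeros $z_j$ and a zero-free function $F$ with $|F|\le1$. Both factors have modulus at least $e^{-2m}$ at the origin. Hence $\sum_j(1-|z_j|^2)\le4m$, and Harnack's inequality gives $0\le-\log|F|\le10\Lambda$ on $\Delta$.

The moduli $\rho_j=|z-z_j|/|1-\bar z_jz|$ of the Blaschke factors satisfy, on $\Delta$,

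$$1-\rho_j^2=\frac{(1-|z|^2)(1-|z_j|^2)}{|1-\bar z_jz|^2}\le\frac{5\Lambda}m(1-|z_j|^2).$$

The right sides sum to at most $20\Lambda$. Call a zero *near* if $\rho_j<\frac12$ somewhere on $\Delta$. There are $n_0\le27\Lambda$ near zeros. Since $-\log\rho\le1-\rho^2$ on $[\frac12,1]$, the other zeros contribute at most $20\Lambda$ to $-\log|f|$.

A near zero, located at $s=i\zeta_j$, lies within a bounded hyperbolic distance of $i\Delta$. The hyperbolic metric of the strip is invariant under vertical translations, and $\frac12\le a\le1$. So for $\omega\in\Delta$ we have $|\omega-\zeta_j|\le c$, and $\rho_j/|\omega-\zeta_j|$ lies between two positive absolute constants. It follows that

$$\log|f(i\omega)|=\sum_{j=1}^{n_0}\log|\omega-\zeta_j|+h(\omega),\qquad|h|\le c\Lambda\ \text{ on }\Delta.$$

The integrals of $|\omega-\zeta_j|^{\pm1/2}$ over $\Delta$ are at most $c$, so (3.1) follows from Hölder's inequality. For any complex $\zeta$, the difference between $\log|\omega-\zeta|$ and the constant $\log(|\Delta'|+\operatorname{dist}(\zeta,\Delta'))$ is at most $\log(1+|\Delta'|/|\omega-\zeta|)$ in modulus on $\Delta'$. The mean of this bound over $\Delta'$ is at most $c$. Summation over $j$ gives (3.2). □

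The next inequality will compare the error of a Newton iterate with the progress made in one step. Its proof is a Calderón–Zygmund stopping argument.

LEMMA 3.2. *Let $f,g\in\mathcal F(\Lambda)$, and suppose that $\phi(\omega)=\log|g(i\omega)/f(i\omega)|$ is nonnegative. Then*

$$\int\phi\,d\omega\le c\Lambda\int(1-e^{-\phi})\,d\omega.$$

*Proof.* Fix a unit interval $\Delta$, and let $\Omega=\{\omega\in\Delta:\phi(\omega)>1\}$. Since $\min\{\phi,1\}\le2(1-e^{-\phi})$, it suffices to prove that $\int_\Omega\phi\le c\Lambda|\Omega|$. If $|\Omega|\ge\frac14$, this follows from (3.1).

Otherwise, take the maximal dyadic subintervals $\Delta'$ of $\Delta$ with $|\Omega\cap\Delta'|\ge|\Delta'|/4$. They cover $\Omega$ up to a null set, and their total length is at most $4|\Omega|$. By maximality, $|\Omega\cap\Delta'|<|\Delta'|/2$. By (3.2), there is a $\lambda$ with $\int_{\Delta'}|\phi-\lambda|\le c\Lambda|\Delta'|$. Because $0\le\phi\le1$ on half of $\Delta'$, we have $|\lambda|\le c\Lambda$. Thus $\int_{\Delta'}\phi\le c\Lambda|\Delta'|$, and we sum over $\Delta'$. □

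For the rest of the paper we fix

$$\Lambda=72M^2(\beta+2)^3e^{\pi^2(\beta+2)/2}.$$

By the choice of $c_0$ in (1.3), $L$ exceeds any absolute multiple of $\Lambda$ that occurs below.

LEMMA 3.3. *Let $\|Q\|\le1$ and $\Phi_Q\ge0$. Then $\det\Phi_{Q+S}\in\mathcal F((1+\|S\|)\Lambda)$ for every bounded $S\ge0$. Moreover, there is an $f\in\mathcal F(\Lambda)$ such that $0\le f\le1$ and $\Phi_Q\ge fI$ on the imaginary axis.*

*Proof.* Take

$$a=\frac{\beta+1}{\beta+2},\qquad m=36M^2(\beta+2)^3,\qquad d=\pi(\beta+1),$$

so that $2me^{\pi d/(2a)}=\Lambda$. By (2.4), in the strip $|\operatorname{Re}s|<a$,

$$\log|\det\Phi_{Q+S}(s)|\le\|\Phi_{Q+S}(s)-I\|_1\le(1+\|S\|)m.$$

Also by (2.4), every interval of length $2d$ contains a point at which $\|G\|_F^2\le\beta/(\beta+1)$. At such a point,

$$\det\Phi_{Q+S}\ge\det\Phi_Q\ge1-\|\Phi_Q-I\|_1\ge\frac1{\beta+1}\ge e^{-m}.$$

This proves the first assertion. With $2m$ in place of $m$, it also shows that $f=e^{-m}\det\Phi_Q$ belongs to $\mathcal F(\Lambda)$, and clearly $0\le f\le1$ on the axis. The product of all but one of the eigenvalues of $\Phi_Q$ is at most $e^m$. Hence every eigenvalue is at least $f$. □

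## 4. Bounding the error by the residual

We first estimate the effect of adding a multiple of the identity to the weight.

LEMMA 4.1. *Let $\|Q\|\le1$, $\Phi_Q\ge0$, and $0<\delta\le2$. There is a stabilizing $Z_\delta$ with $\mathcal Q(Z_\delta)=Q+\delta I$, and*

$$0\le\langle Z_\delta x,x\rangle-v_Q(x)\le e^L(\delta/2)^{1/L}\|x\|^2.$$

*Proof.* We have $\Phi_Q\ge(\delta/2)\Phi_Q\ge(\delta/2)(I-G^*G)$, so $\Phi_{Q+\delta I}\ge(\delta/2)I$. Thus $Z_\delta$ exists by Lemma 2.1, and the first inequality is clear.

Take $f$ from Lemma 3.3. By (3.1), there is a number $\gamma=1/(c\Lambda)<1$ such that the integral of $f^{-\gamma}$ over any unit interval is at most $c$. Combining the two lower bounds for $\Phi_{Q+\delta I}$, we get

$$\Phi_{Q+\delta I}\ge f^\gamma(\delta/2)^{1-\gamma}I.\tag{4.1}$$

Let $\|x\|=1$. Factors that are polynomial in $M$ and $\beta$ will be absorbed into $e^{c\Lambda}$.

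We begin with a lower bound for $v_Q$. Let $w$ be the scalar outer function in the right half-plane with $|w|^2=f$ on the axis. The Poisson formula and (3.1) give $|w(\frac12+i\omega)|^2\ge e^{-c\Lambda}$. Let $\hat u$ be the Laplace transform of a control $u$, and put $\sigma=\|e^{-t/2}u\|_2$. Since $w\hat u$ belongs to $H^2$,

$$J_Q(0,u)\ge\frac1{2\pi}\int\|(w\hat u)(i\omega)\|^2d\omega\ge\frac1{2\pi}\int\|(w\hat u)(\tfrac12+i\omega)\|^2d\omega\ge e^{-c\Lambda}\sigma^2.$$

Write $y=e^{tA}x+y_0$. Then $\|e^{t/2}e^{tA}x\|_2\le M$, and $\|e^{-t/2}y_0\|_2\le6M\sqrt\beta\,\sigma$ by (2.4). Therefore

$$J_Q(x,u)\ge-\tfrac12M^2-12M^2\sqrt\beta\,\sigma+e^{-c\Lambda}\sigma^2.$$

Minimizing over $\sigma$, we obtain $v_Q(x)\ge-e^{c\Lambda}$.

Next put $g(t)=B^*Z_\delta e^{tA}x$. By (2.5) and the bound just proved,

$$\|g\|_2^2=J_{Q+\delta I}(x,0)-\langle Z_\delta x,x\rangle\le e^{c\Lambda}.$$

The same estimate for the initial state $e^{jA}x$ gives $\int_j^\infty\|g\|^2dt\le M^2e^{-2j}e^{c\Lambda}$. Hence $\int_0^\infty(1+t^2)\|g\|^2dt\le e^{c\Lambda}$. By Plancherel's theorem and the Sobolev inequality on unit intervals,

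$$\sum_{j\in\mathbb Z}\ \max_{j\le\omega\le j+1}\|\hat g(i\omega)\|^2\le e^{c\Lambda}.\tag{4.2}$$

Now let $u$ and $y$ be optimal for the weight $Q+\delta I$. From $u=-B^*Z_\delta y$ we get $W_{Z_\delta}\hat u=-\hat g$. So (2.3) and (4.1) give

$$\|\hat u\|^2\le(\delta/2)^{\gamma-1}f^{-\gamma}\|\hat g\|^2$$

on the imaginary axis. Integrating and using (4.2), we find that $\|u\|_2^2\le e^{c\Lambda}(\delta/2)^{\gamma-1}$. A bound of the same form holds for $\|y\|_2^2$, because $\|y\|_2\le M+6M\sqrt\beta\,\|u\|_2$. This is true for every $\delta\in(0,2]$, so (2.7) with $S=\delta I$ yields

$$\langle Z_\delta x,x\rangle-v_Q(x)\le e^{c\Lambda}\int_0^\delta(\epsilon/2)^{\gamma-1}d\epsilon=\frac2\gamma e^{c\Lambda}(\delta/2)^\gamma\le e^L(\delta/2)^{1/L}.\qquad\square$$

We can now give the quantitative form of Lemma 1.2.

THEOREM 4.2.

(a) *For every $r>0$, inequality* (1.4) *holds for all $X,Y\in\mathcal X_r$. In particular, $\|X-X_0\|\le(r/\alpha)e^L$ on $\mathcal X_r$.*

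(b) *The CARE* (1.1) *is solvable if and only if* (2.2) *holds, and it then has a maximal solution $X_+$. If $r\ge\|\mathcal R(X_0)\|$, then* (1.4) *also holds with $Y=X_+$.*

*Proof.* Suppose that (2.2) holds, and normalize with $r\ge\|\mathcal R(X_0)\|$. Lemma 4.1 applies to $Q=C$ and shows that $Z_\delta$ converges in norm as $\delta\downarrow0$. The limit $X_+$ has quadratic form $v_C$. Passing to the limit in $\mathcal R(Z_\delta)=\delta I$, we see that $X_+\in\mathcal S$ and $\mathcal R(X_+)=0$. This solution is maximal by (2.6).

Let each of $X$ and $Y$ be an element of $\mathcal X_r$ or, in case (b), the operator $X_+$. Put $Q=\mathcal Q(X)$ and $\delta=\|\mathcal Q(Y)-Q\|\le2$. Then $\|Q\|\le1$, $\Phi_Q\ge0$, and $X$ has quadratic form $v_Q$. If $\delta=0$, then $Y$ has the same form, so $X=Y$. Otherwise (2.6) and Lemma 4.1 give

$$Y\le Z_\delta\le X+e^L(\delta/2)^{1/L}I.$$

Interchanging $X$ and $Y$ completes the proof. □

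*Remark* 4.1. For matrices, the solvability criterion in (b) is classical (see [13]). In Hilbert space, the classical nonstrict frequency theorem assumes exact controllability (see [23], [14]). For earlier results that use spectral factorization to avoid that assumption in special classes of systems, see [1] and [17].

## 5. Removing the dimension from the convergence rate

In this section we assume that (1.1) is solvable and that $\mathcal R(X_0)\ne0$, and we normalize with some $r\ge\|\mathcal R(X_0)\|$. The Newton direction at a stabilizing $X$ is

$$N=-\int_0^\infty e^{t(A-DX)^*}\mathcal R(X)e^{t(A-DX)}\,dt\in\mathcal S,$$

and

$$\mathcal R(X+\lambda N)=(1-\lambda)\mathcal R(X)+\lambda^2NDN.\tag{5.1}$$

The stability and monotonicity assertions of the next lemma have well-known matrix counterparts (see [12], [3], [4]). The positive real part argument comes from Wilson's work on spectral factorization [22].

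LEMMA 5.1. *Let $X$ be stabilizing and $0\le\lambda<2$. If* (1.1) *has a stabilizing solution, $\lambda=2$ is also allowed. Then $X'=X+\lambda N$ is stabilizing. If $N'$ is its Newton direction, then*

$$\Phi_{\mathcal Q(X')}\ge(1-\lambda/2)^2\Phi_{\mathcal Q(X)},\qquad X_+\le X'+N'\le X+N.$$

*Proof.* Put $V=B^*NG$. Substitute (5.1) into (2.3) and compare the coefficients of $\lambda$. This gives $W_X^*V+V^*W_X=\Phi_C-W_X^*W_X$. Hence $T=W_{X'}W_X^{-1}$ satisfies

$$T+T^*=(2-\lambda)I+\lambda(W_X^{-1})^*\Phi_CW_X^{-1}$$

on the imaginary axis. The first inequality follows. The right side is uniformly positive, and $T$ is bounded and analytic in the right half-plane. So $T+T^*$ is uniformly positive there, $T^{-1}$ is uniformly bounded, and $X'$ is stabilizing.

Put $A'=A-DX'$ and $Y'=X'+N'$. For every $Z\in\mathcal S$,

$$-A'^*(Z-Y')-(Z-Y')A'=\mathcal R(Z)-(Z-X')D(Z-X').$$

The right side is nonpositive for $Z=X_+$, and it equals $\lambda(2-\lambda)NDN\ge0$ for $Z=X+N$. The remaining inequalities follow from the stability of $A'$. □

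For Newton's method and $k\ge1$, we thus have $X_k\ge X_{k+1}\ge X_+$ and $\mathcal R(X_k)\ge0$. Put

$$R_k=\mathcal R(X_k),\qquad e_k=\operatorname{tr}B^*(X_k-X_+)B,\qquad\eta=\|X_1-X_+\|,\qquad\Phi_k=\Phi_{\mathcal Q(X_k)}.$$

Under the normalization, $e_k$ is divided by $\alpha$, and $\Phi_0=I$. Lemma 5.1 and (2.8) give

$$\Phi_k\ge4^{-k}I,\qquad e_k=\frac1{2\pi}\int\phi_k\,d\omega,\qquad\text{where }\ \phi_k=\log\frac{\det\Phi_k}{\det\Phi_C}\ge0.\tag{5.2}$$

LEMMA 5.2. *For Newton's method and $k\ge1$, the number $e_k$ is finite. If $\det\Phi_C$ and $\det\Phi_k$ belong to $\mathcal F(\Lambda')$, then*

$$e_k\le c\Lambda'(e_k-e_{k+1}).\tag{5.3}$$

*One may always take $\Lambda'=(1+\|R_k\|)\Lambda$. Moreover,*

$$\|R_{k+1}\|\le\eta(e_k-e_{k+1}),\qquad\|X_{k+1}-X_+\|\le2M^2\eta\,e_k.\tag{5.4}$$

*Proof.* Let $\delta_k=-\operatorname{tr}B^*N_kB$. By (2.9), (2.4), and (5.2),

$$\delta_k=\frac1{2\pi}\int\operatorname{tr}(\Phi_k^{-1}G^*R_kG)\,d\omega\le4^k\beta\|R_k\|.\tag{5.5}$$

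The integrand is $\operatorname{tr}(I-\Sigma)$, where $\Sigma=\Phi_k^{-1/2}\Phi_C\Phi_k^{-1/2}$ satisfies $0\le\Sigma\le I$. It is therefore at least $1-\det\Sigma=1-e^{-\phi_k}$. Lemma 3.2 and (5.2) now give $e_k\le c\Lambda'\delta_k$. The stated value of $\Lambda'$ is admissible by Lemma 3.3. Hence $e_k$ is finite, $\delta_k=e_k-e_{k+1}$, and (5.3) holds.

For $S\ge0$ we have $\|B^*S\|^2\le\|S\|\operatorname{tr}B^*SB$. With $S=-N_k$ and (5.1), this gives the first inequality in (5.4).

For the second, let $E=X_{k+1}-X_+\ge0$. Then

$$-A^*E-EA=R_{k+1}-EDE-X_+DE-EDX_+.$$

Let $y=e^{tA}x$ with $\|x\|=1$. Since $J_C(x,0)=\langle X_1x,x\rangle$, identity (2.5) gives $\|B^*X_+y\|_2^2\le\eta$. Also $\|B^*Ey\|_2^2\le\frac12M^2\|E\|e_{k+1}$. Integrating the Lyapunov equation along $y$, we obtain

$$\|E\|\le\tfrac12M^2\eta\delta_k+2\big(\tfrac12\|E\|\cdot M^2\eta e_{k+1}\big)^{1/2}\le\tfrac12M^2\eta\delta_k+\tfrac12\|E\|+M^2\eta e_{k+1}.$$

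Thus $\|E\|\le2M^2\eta e_k$. □

Our first rate is expressed through the error after one step.

THEOREM 5.3. *Assume that* (1.1) *is solvable, and let $t_k=1$. Put $\nu=\operatorname{rank}D$ and*

$$\varrho=\max\{\|\mathcal R(X_0)\|,\|\mathcal R(X_1)\|,\eta e_1\},\qquad\xi=\frac{M^2\varrho\operatorname{tr}P}\alpha,\qquad\mu=\nu\log\Big(1+\frac\xi\nu\Big)\le\xi,$$

*where $\mu=\xi$ if $\nu=\infty$. There is an absolute constant $c$ such that, with $L_*=c(1+e_1/\alpha+\mu)$, for all $k\ge1$,*

$$e_{k+1}\le\Big(1-\frac1{L_*}\Big)e_k,\qquad\|X_{k+1}-X_+\|\le\frac{2M^2\eta e_1}\alpha\Big(1-\frac1{L_*}\Big)^{k-1}.$$

*If $C\ge0$, then* (1.1) *is solvable, and $\eta$ and $e_1$ may be replaced in the constants by $\|X_1\|$ and $\operatorname{tr}B^*X_1B$.*

*Proof.* Normalize with $r=\varrho$. Then $\xi=M^2\beta$ and $\|C\|\le1$, and $\|R_k\|\le1$ for all $k$ by (5.4). Let $\Phi$ be $\Phi_C$ or one of the $\Phi_k$. For $|\operatorname{Re}s|\le\frac12$, the operator $\Phi(s)-I$ has rank at most $\nu$, and by (2.4) its trace norm is at most $288\xi$. By concavity of the logarithm, its singular values $\sigma_j$ satisfy

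$$\log|\det\Phi(s)|\le\sum_j\log(1+\sigma_j)\le288\mu.$$

We have $\Phi_1\ge I/4$, and $-\log x\le3\log(1+|x-1|)$ for $x\ge\frac14$. Hence $\log\det\Phi_1\ge-c\mu$ on the axis. By (5.2), every unit interval contains a point at which $\phi_1\le2\pi e_1$. At this point,

$$\det\Phi_k\ge\det\Phi_C\ge e^{-2\pi e_1-c\mu}\qquad(k\ge1).$$

Taking $a=d=\frac12$, we conclude that all these determinants belong to $\mathcal F(c(1+e_1+\mu))$. Both bounds now follow from Lemma 5.2.

Finally, let $C\ge0$ in the original variables. Then (2.2) holds. Moreover,

$$X_{k+1}=\int_0^\infty e^{t(A-DX_k)^*}(C+X_kDX_k)e^{t(A-DX_k)}\,dt\ge0.$$

So $X_+\ge0$, and $0\le X_1-X_+\le X_1$. □

For $C\ge0$, the number $\operatorname{tr}B^*X_1B=\operatorname{tr}((C+X_0DX_0)P)$ is the usual quadratic cost of the initial feedback. Up to an absolute factor, the number of steps needed to halve $e_k$ is at most this cost divided by $\alpha$, plus $1+\mu$. For a fixed number of inputs, $\mu$ is only logarithmic in the data.

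For indefinite $C$, the error of $X_1$ is not known in advance. The next result needs only the residual of $X_0$.

THEOREM 5.4. *Assume that* (1.1) *is solvable, and let $t_k=1$ and $r\ge\|\mathcal R(X_0)\|$. Then* (1.5) *holds with a constant $K$ that depends only on $M$ and $\beta$.*

*Proof.* We have $X_1=\int_0^\infty e^{tA^*}Ce^{tA}dt$ with $\|C\|\le1$. Thus $\|X_1\|\le M^2/2$, and the Cauchy–Schwarz inequality gives $\|R_1\|=\|X_1B\|^2\le M^2\beta/2$. By Theorem 4.2, $\eta\le M^2/2+e^L$. By (5.3) and (5.5),

$$e_1\le c\Lambda(1+\|R_1\|)\beta\|R_1\|.$$

So $\eta$ and $e_1$ are bounded in terms of $M$ and $\beta$.

By (5.4), $\sum_{k\ge2}\|R_k\|\le\eta e_1$. Hence at most $1+\eta e_1$ indices $k\ge1$ have $\|R_k\|>1$. For these indices $e_{k+1}\le e_k$, and for all others (5.3) gives $e_{k+1}\le(1-1/L)e_k$. The second inequality in (5.4) completes the proof. □

*Remark* 5.1. It is also asked in [10, Remark 1.1] whether convergence can be quadratic when $A-DX_+$ has an eigenvalue $i\omega$ on the imaginary axis. It cannot. In the normalized variables, let $x$ be an eigenvector and $u=-B^*X_+x$. Then $x=G(i\omega)u$, so $u\ne0$ and $W_{X_+}(i\omega)u=0$. By (5.2),

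$$\|B^*(X_k-X_+)x\|=\|W_{X_k}(i\omega)u\|\ge2^{-k}\|u\|.$$

The error therefore lies between two decaying geometric sequences, whatever the Jordan structure.

Theorem 4.2 can also take the place of Lemma 1.2 in the analysis of the line search. Unlike [3] and [10], we do not assume a lower bound for the step sizes.

THEOREM 5.5. *Assume that* (1.1) *is solvable and that $\|D\|_F$ and $r=2\|\mathcal R(X_0)\|_F$ are finite. Let $t_k$ minimize $\|\mathcal R(X_k+tN_k)\|_F$ over $[0,\bar t\,]$, where $1\le\bar t<2$. If there is a stabilizing solution, $\bar t=2$ is also allowed. Then all iterates are stabilizing, and*

$$\|\mathcal R(X_k)\|_F\le K/k,\qquad\|X_k-X_+\|\le Kk^{-1/L}\qquad(k\ge1),$$

*where $K$ depends only on $M$, $\alpha$, $\operatorname{tr}P$, $\|D\|_F$, and $r$.*

*Proof.* The iterates are stabilizing by Lemma 5.1. The numbers $r_k=\|\mathcal R(X_k)\|_F$ do not increase, so $X_k\in\mathcal X_r$. Theorem 4.2 bounds $\|X_k\|$ and $\|X_+\|$ by $e^L$, and Lemma 5.1 gives $X_+\le X_k+N_k\le N_0$. Hence $\|N_k\|\le2e^L+M^2$.

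Let $K_1=\max\{r_0,\|D\|_F(2e^L+M^2)^2\}$. Taking $\lambda=r_k/(2K_1)$ in (5.1), we get $r_{k+1}\le r_k-r_k^2/(4K_1)$. Therefore $r_k\le4K_1/k$, and the error bound follows from Theorem 4.2. □

## 6. Attaining the bounds

We construct equations for which $\Phi_C$ nearly has a zero of exponentially high order.

LEMMA 6.1. *Let $\theta>0$ and $b>1$ satisfy $\theta<\pi^2/(2b^2)$. Let $\beta$ be sufficiently large, and put $p=\lceil\beta e^{\theta\beta}\rceil$. For every $\epsilon\in(0,1)$ there are real matrices $A$ and $C=C^T$ and a real column $B$ such that*

$$\|e^{tA}\|=e^{-t},\qquad\operatorname{tr}P=\tfrac12\|B\|^2\le\beta,\qquad\|C\|\le1/b,$$

$$\epsilon/2\le\Phi_C(i\omega)\le\min\{1,\omega^{2p}\}+2\epsilon\qquad(\omega\in\mathbb R).\tag{6.1}$$

*Proof.* Let $\psi(\omega)=1-\tanh^{2p}(\pi\omega/(4b))$. In this proof, a hat denotes the Fourier transform, and implied constants depend only on $b$. We have

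$$\int\psi\,d\omega=\frac{8b}\pi\sum_{j=1}^p\frac1{2j-1}=\frac{4b}\pi\log p+O(1).$$

We first represent $\psi$ as a Poisson integral. Put $b'=(1+b)/2$ and $\chi=\cos(\pi b'/(2b))>0$. For $z=x\pm ib'$ and $q=e^{-\pi|x|/(2b)}$,

$$\Big|\tanh\frac{\pi z}{4b}\Big|^2\le1-\chi q,\qquad\Big|\cosh\frac{\pi z}{4b}\Big|^{-2}\le4q.$$

Hence $|\psi'(z)|\le2\pi pq\,e^{-\chi pq/2}$. Using $q$ as the variable, we see that the integrals of $|\psi'(z)|$ and $|z\psi'(z)|$ along these two lines are $O(1)$ and $O(\log p)$. A shift of the contour then gives

$$\widehat{\psi'}(t)=O(e^{-b'|t|}),\qquad\frac d{dt}\widehat{\psi'}(t)=O(e^{-b'|t|}\log p).$$

Define a real even function $h$ by

$$\hat h(t)=(e^{|t|}-1)\hat\psi(t)=\frac{e^{|t|}-1}{it}\,\widehat{\psi'}(t).$$

The function $\hat h$ is continuous and piecewise smooth, with $\|\hat h\|_2=O(1)$ and $\|(\hat h)'\|_2=O(\log p)$. The Carlson–Beurling inequality gives

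$$\int|h|\le c\|\hat h\|_2^{1/2}\|(\hat h)'\|_2^{1/2}=O(\sqrt{\log p}).$$

Put $\kappa=(\psi+h)/\pi$, so that $\pi e^{-|t|}\hat\kappa=\hat\psi$. Then

$$\psi(\omega)=\int\frac{\kappa(x)\,dx}{1+(\omega-x)^2},\qquad\frac b2\int|\kappa|\le\frac{2b^2}{\pi^2}\log p+O(\sqrt{\log p})\le\beta$$

for large $\beta$.

Now divide a long interval $[0,x_*]$ into short subintervals with midpoints $x_j$, and let $w_j$ be the integral of $\kappa$ over the $j$th one. Then $b\sum_j|w_j|\le\beta$. Since the kernel is bounded and uniformly continuous, we can arrange that

$$\tilde\psi(\omega)=\sum_jw_j\left(\frac1{1+(\omega-x_j)^2}+\frac1{1+(\omega+x_j)^2}\right)$$

differs from $\psi$ by at most $\epsilon/2$ on the whole real line. Let $A$ and $C$ be block diagonal and $B$ a block column, with blocks

$$A_j=\begin{pmatrix}-1&x_j\\-x_j&-1\end{pmatrix},\qquad B_j=\begin{pmatrix}\sqrt{2b|w_j|}\\0\end{pmatrix},\qquad C_j=-\frac{1-\epsilon}b\operatorname{sgn}(w_j)\,I_2.$$

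Then $\Phi_C=1-(1-\epsilon)\tilde\psi$, which is within $\epsilon/2$ of $\epsilon+(1-\epsilon)(1-\psi)$. Since $0\le1-\psi\le\min\{1,\omega^{2p}\}$, (6.1) follows. The other properties are immediate. □

THEOREM 6.2. *Let $0<\theta<\pi^2/2$, let $\beta$ be sufficiently large, and put $\ell=e^{\theta\beta}$. Consider the real matrix equations* (1.1), *of all orders, that have a stabilizing solution and satisfy*

$$\operatorname{rank}D=1,\qquad X_0=0,\qquad M=\alpha=1,\qquad\|C\|\le1,\qquad\operatorname{tr}P\le\beta.$$

(a) *For some equation in this class, $\|X_+-X_0\|>e^\ell$.*

(b) *The ratio $\|X-Y\|/\|\mathcal R(X)-\mathcal R(Y)\|^{1/\ell}$ is unbounded over the class and over distinct $X,Y\in\mathcal X_1$.*

(c) *For Newton's method, $\|X_k-X_+\|(1-1/\ell)^{-k}$ is unbounded over the class and over $k$.*

*Proof.* Choose $b>1$ with $\theta<\pi^2/(2b^2)$, and use the equations of Lemma 6.1. They have stabilizing solutions by Lemma 2.1, and $p\ge\beta\ell$.

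(a) Take $\epsilon=4^{-p}$. By (6.1), $\Phi_C\le3\cdot4^{-p}$ for $|\omega|\le\frac12$, and $\Phi_C\le3$ everywhere. The Poisson formula for $\log|W_{X_+}|^2$ gives

$$\log|W_{X_+}(1)|^2\le\log3-\frac2\pi\arctan\Big(\frac12\Big)\,p\log4.$$

Hence $|W_{X_+}(1)|\le2e^{-p/5}$. Also $\|G(0)\|^2\ge1-\Phi_C(0)\ge\frac12$ and $G(0)=(I-A^{-1})G(1)$, so $\|G(1)\|\ge\frac13$.

Put $g=(1-1/b)G(1)/\|G(1)\|$, and add one uncontrollable state:

$$\tilde A=\begin{pmatrix}A&0\\0&-1\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B\\0\end{pmatrix},\qquad\tilde C=\begin{pmatrix}C&g\\g^T&0\end{pmatrix}.$$

The function $\Phi_C$ and the number $\operatorname{tr}P$ are unchanged, so the new equation is in the class. Its stabilizing solution has leading block $X_+$ and an off-diagonal block $z$ satisfying $(I-A+DX_+)^Tz=g$. Thus $z^TB=g^TG(1)/W_{X_+}(1)$, and for large $\beta$,

$$\|z\|\ge\frac{(1-1/b)e^{p/5}}{6\sqrt{2\beta}}>e^\ell.$$

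(b) Let $\epsilon\le\min\{\frac16,1-1/b\}$. Take $Y=X_+$, and let $X$ be the stabilizing matrix with $\mathcal R(X)=\epsilon I$. Both belong to $\mathcal X_1$. For $|\omega|\le\epsilon^{1/(2p)}$ we have $\Phi_C\le3\epsilon$ and $\|G\|^2\ge1-\Phi_C\ge\frac12$, so $\Phi_{C+\epsilon I}/\Phi_C\ge7/6$. By (2.8),

$$2\beta\|X-Y\|\ge B^T(X-Y)B\ge\frac{\log(7/6)}\pi\,\epsilon^{1/(2p)}.$$

Since $2p>\ell$, the assertion follows as $\epsilon\downarrow0$.

(c) Given $k\ge1$, take $\epsilon=4^{-k}/8$. For $|\omega|\le2^{-(k+1)/p}$ we have $\Phi_C\le4^{-k}/2\le\Phi_k/2$. By (5.2),

$$2\beta\|X_k-X_+\|\ge e_k\ge\frac{\log2}\pi\,2^{-(k+1)/p}.$$

Since $2^{-1/p}>1-1/p\ge1-1/\ell$, the assertion follows as $k\to\infty$. □

*Remark* 6.1. In Hilbert space, the hypothesis on $P$ cannot simply be omitted. Let $u_1,u_2,\dots$ be the standard basis of $\ell^2$, and let $Uu_j=u_{j+1}$. On $\ell^2\oplus\mathbb C$, take

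$$A=\begin{pmatrix}U^*&0\\0&-\frac12\end{pmatrix},\qquad B=D=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad C=\begin{pmatrix}0&u_1\\u_1^*&0\end{pmatrix}.$$

Then $X_0=2D$ is stabilizing. Condition (2.2) holds because the last component of $x$ must vanish.

The leading block $Y$ of a solution would satisfy $\|Yu_j\|^2=2\operatorname{Re}\langle Yu_{j-1},u_j\rangle$, with $u_0=0$. Hence $Y=0$ by induction. The off-diagonal block would then satisfy $(\frac12I-U)z=u_1$, which forces $z=(2,4,8,\dots)\notin\ell^2$. So (1.1) has no solution.

The existence argument at the start of the proof of Lemma 4.1 does not use $\operatorname{tr}P$. It gives stabilizing operators with residual $\delta I$ for small $\delta>0$, and these decrease as $\delta\downarrow0$ by (2.6). If they were bounded, their strong limit would solve (1.1). Thus Lemma 1.2 itself fails for this equation.
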